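# Scheduling jobs that split into lots on unrelated machines has no 2-approximation unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract** Makespan minimization on unrelated machines has a classical 2-approximation algorithm. We study whether this factor survives when a job may be split over several machines, each of which must first be set up for it. We prove that it does not if every job consists of $r$ equal, indivisible lots. More precisely, there are constants $\delta>0$ and $r_0$ such that, for every $r\ge r_0$, achieving a factor below $2+\delta$ is NP-hard. The constant $\delta$ is very small, but it does not depend on $r$. The same bound holds for instances with $m$ machines and $r\ge m^{1-\varepsilon}$. For continuous splitting we do not obtain a hardness result. There we show that the job configuration LP, proposed by Correa et al. as a route to better guarantees, has integrality gap at least $2.0005$ and so cannot certify the factor 2. With $r\ge2$ lots its gap is at least $\frac52-\frac1{r+1}$.

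**Mathematics Subject Classification** Primary 90B35 · 68Q17; Secondary 68W25 · 90C10

## 1 Introduction

In the problem $R||C_{\max}$, jobs with machine-dependent processing times are assigned to machines so that the largest load is minimized. Lenstra, Shmoys and Tardos [11] gave a 2-approximation algorithm for it. Correa et al. [6] studied the approximability of the extension $R|\text{split,setup}|C_{\max}$, in which a job can be divided among machines at the price of one setup on each of them.

An instance consists of a set $M$ of $m$ machines, a set $J$ of jobs, and non-negative rational processing times $p_{ij}$ and setup times $s_{ij}$. A *schedule* assigns a fraction $x_{ij}\ge0$ of job $j$ to machine $i$, with $\sum_i x_{ij}=1$ for every $j$. The *load* of machine $i$ is $\sum_{j:x_{ij}>0}(s_{ij}+p_{ij}x_{ij})$, and the *makespan* is the largest load. We refer to this model as *continuous splitting* and denote its optimal makespan by OPT.

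Production orders often consist of indivisible items. We say that *jobs split into $r$ lots* if every $x_{ij}$ has to be a multiple of $1/r$. We denote this problem by $R|\text{split}_r\text{,setup}|C_{\max}$ and its optimum by $\mathrm{OPT}_r$. The case $r=1$ is $R||C_{\max}$, and continuous splitting is the limit $r\to\infty$.

A central concern of [6] is whether splitting makes the problem harder to approximate than $R||C_{\max}$. A lower bound strictly above 2 settles such a question, and bounds of this kind are the subject of this paper.

**Related work** For $R||C_{\max}$, factors below $3/2$ are NP-hard to achieve [11], and the machine configuration LP has integrality gap 2 [14]. Recently, Azar, Panigrahi and Vardi [3] excluded every constant factor below 2 under the Almost-Exponential Time Hypothesis. All these bounds carry over to splittable jobs by setting $p_{ij}=0$.

For continuous splitting, Correa et al. [6] gave a $(1+\phi+\varepsilon)$-approximation, where $\phi$ is the golden ratio, and proved NP-hardness below $e/(e-1)$. They showed that a strengthened assignment LP and the machine configuration LP both have gap $1+\phi$. They then introduced the *job configuration LP*, which removes the gap of their worst-case instances, and asked for its integrality gap. To our knowledge, the best previous lower bound on this gap is the value 2 inherited from $R||C_{\max}$.

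Splitting into lots is a special case of scheduling with setup classes, studied on unrelated machines by Jansen, Maack and Mäcker [10]. The general problem has logarithmic approximability. If all jobs of a class have the same processing time on any given machine, the processing times are called *class-uniform*. For this case they give a 3-approximation and show that factors below 2 are NP-hard to achieve.

On identical machines, continuous splitting admits an efficient approximation scheme [9]. A neighbouring model is that of malleable jobs with unrelated speeds [8]. There, Chen [5] recently showed that the analogue of the job configuration LP has gap at least 2.

**Our contribution** In Sect. 2 we prove that there are constants $\delta>0$ and $r_0$ such that, for each $r\ge r_0$, it is NP-hard to approximate $R|\text{split}_r\text{,setup}|C_{\max}$ within a factor below $2+\delta$. Unless $\mathcal P=\mathcal{NP}$, splitting into lots is therefore strictly harder than $R||C_{\max}$, and the class-uniform problem of [10] has no 2-approximation. We make no attempt to optimize $\delta$, which is tiny.

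The difficulty is that a makespan of 2 leaves room for one full-size job on every machine of load at most 1. A reduction therefore has to force two such jobs onto one machine, and then has to prevent that machine from being emptied for them. We achieve this by nesting a Label Cover instance inside itself. The inner instance forces many machines to take two lots each. The outer instance makes it impossible to remove almost all other work from all of these machines.

In Sect. 3 we turn to the job configuration LP. For continuous splitting, exactly as defined in [6], we give an explicit instance with gap at least $2.0005$. Hence no rounding of this relaxation can match the guarantee known for $R||C_{\max}$. For $r\ge2$ lots we prove a gap of at least $\frac52-\frac1{r+1}$.

The hardness proof needs indivisible lots. It remains valid for $r\ge m^{1-\varepsilon}$, whereas for $r\ge m/\varepsilon$ lots and continuous splitting agree up to a factor $1+\varepsilon$. We do not decide whether continuous splitting has a 2-approximation, and we do not determine the integrality gaps exactly.

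In all constructions, a job is *allowed* only on the machines for which we specify its times. Every other pair has $s_{ij}=3$ and $p_{ij}=0$, so it is not used in a schedule of makespan below 3. Scaling makes all times integral.

## 2 Hardness of approximation

We reduce from Label Cover. An instance consists of a simple bipartite graph $(U\cup W,E)$, label sets $A$ and $B$, and a map $\pi_{uw}:A\to B$ for each edge $uw$. A labeling $\sigma$ gives each $u\in U$ a label in $A$ and each $w\in W$ a label in $B$. It satisfies the edge $uw$ if $\pi_{uw}(\sigma(u))=\sigma(w)$.

We use the following standard consequence of the PCP theorem [2] and parallel repetition [13], applied to the regular instances of Feige [7]. There are constants $R\ge2$, $d$ and $D$ for which the two cases below are NP-hard to distinguish, on instances with $|A|=R$, all degrees in $U$ equal to $d$, and all degrees in $W$ equal to $D$.

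- *Yes-instance:* some labeling satisfies all edges.
- *No-instance:* no labeling satisfies more than a fraction $1/100$ of the edges.

Let $n=|U|$, so that $nd=|W|D$. We may assume that $n$ is larger than any given constant. We fix

$$
r_0=2dDR^4,\qquad \eta=\frac1{8R^{12}},\qquad \delta=\frac{\eta^3}{12}.
$$

We begin with two standard facts. The first is the list decoding argument familiar from reductions to Set Cover [7,12].

**Lemma 1** *Consider a no-instance and sets $L_u\subseteq A$ with $1\le|L_u|\le4$ for all $u\in U$. Choose $w\in W$ uniformly, and choose neighbours $u_1,u_2,u_3$ of $w$ uniformly and independently. With probability at least $1/2$, the three sets $\pi_{u_kw}(L_{u_k})$ are pairwise disjoint.*

*Proof* Let $q$ be the probability that the first two sets intersect. Give each $u\in U$ a uniformly random label from $L_u$. Independently, for each $w\in W$ choose a uniform neighbour $u'$ and a uniform $a\in L_{u'}$, and give $w$ the label $\pi_{u'w}(a)$. The expected fraction of satisfied edges is at least $q/16$, so $q\le16/100$. By symmetry, some two of the three sets intersect with probability at most $3q<1/2$. □

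The second fact concerns expanders. There is a constant $\Delta$, depending only on $\eta$, with the following property (see, e.g., [1]). For every sufficiently large $N$ one can construct, in time polynomial in $N$, a $\Delta$-regular graph $H_N$ on $\{1,\dots,N\}$ whose normalized adjacency matrix $P$ satisfies $\|P-\bar P\|\le\eta^3/4$. Here $\bar P$ has all entries equal to $1/N$, and the norm is the spectral norm. By a *walk* we mean a walk $(c_1,c_2,c_3)$ with two edges in $H_N$. There are $N\Delta^2$ walks.

**Lemma 2** *If $S_1,S_2,S_3\subseteq\{1,\dots,N\}$ each have at least $\eta N$ elements, then at least $\eta^3N\Delta^2/2$ walks satisfy $c_k\in S_k$ for $k=1,2,3$.*

*Proof* Let $Q$ be the diagonal matrix with diagonal $\mathbf 1_{S_2}$. The fraction of such walks is $\frac1N\mathbf 1_{S_1}^\top PQP\,\mathbf 1_{S_3}$. Since $\|PQP-\bar PQ\bar P\|\le\eta^3/2$, this differs by at most $\eta^3/2$ from

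$$
\frac1N\mathbf 1_{S_1}^\top\bar PQ\bar P\,\mathbf 1_{S_3}=\frac{|S_1||S_2||S_3|}{N^3}\ge\eta^3 . \qquad\square
$$

**Construction of the instance** Let $r\ge r_0$. The scheduling instance has one *copy* for every $t\in U$, and copy $t$ has one *site* $(t,u)$ for every $u\in U$. A *state* is a pair in $A\times A$, whose entries we call its *inner* and *outer* label. Given a labeling $\sigma$, the intended state of site $(t,u)$ is $(\sigma(u),\sigma(t))$.

There are three layers. The device of large jobs displacing small ones, which are in turn large elsewhere, also underlies the constructions in [4,14].

*Selectors and probes.* For every site $(t,u)$ and every state $\omega$ there is a *home machine* $h(t,u,\omega)$. Each site has one *selector* job, with setup time 1 and processing time 0 on all home machines of the site.

For every state $\omega'\ne\omega$, the machine $h(t,u,\omega)$ is the home of a *probe* job $z=(t,u,\omega,\omega')$. On its home, $z$ has setup time $1/(R^2-2)$ and processing time 0. Thus each home machine has $R^2-1$ probes, and each site has fewer than $R^4$. We write $\mathrm{in}(z)$ for the set of inner labels of $\omega$ and $\omega'$, and $\mathrm{out}(z)$ for the set of their outer labels.

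*Test machines.* Consider a copy $t$, a vertex $w\in W$, an ordered pair $(u,u')$ of possibly equal neighbours of $w$, a probe $z$ of site $(t,u)$, and a probe $z'$ of site $(t,u')$. Whenever

$$
\pi_{uw}(\mathrm{in}(z))\cap\pi_{u'w}(\mathrm{in}(z'))=\emptyset, \tag{1}
$$

we create $\mu=\lfloor r/r_0\rfloor$ new *test machines*, owned jointly by $z$ and $z'$. Note that (1) implies $z\neq z'$.

So far each probe owns at most $\mu\cdot2dDR^4\le r$ test machines. We add test machines owned by that probe alone until it owns exactly $r$. On every test machine that it owns, a probe has setup time 0 and processing time $r$. One lot therefore takes one unit of time.

For a test machine $c$, let $\mathrm{out}(c)$ be the union of $\mathrm{out}(z)$ over its owners $z$. This set has between one and four elements. All copies have the same number $N$ of test machines, and

$$
n\le N\le rnR^4. \tag{2}
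$$

Within each copy we identify the test machines with the vertices of $H_N$.

*Guards and sinks.* Consider a vertex $w\in W$, an ordered triple $(t_1,t_2,t_3)$ of possibly equal neighbours of $w$, and a walk $(c_1,c_2,c_3)$. Regard $c_k$ as a test machine of copy $t_k$. Whenever

$$
\text{the sets }\ \pi_{t_kw}(\mathrm{out}(c_k)),\ k=1,2,3,\ \text{ are pairwise disjoint}, \tag{3}
$$

we create a new *sink* machine and three new *guard* jobs. The $k$-th guard has setup time 1 on the sink and setup time $1/G$ on $c_k$, where

$$
G=3dD^2\Delta^2 .
$$

Its processing time is 0 on both machines.

A given test machine has at most $G$ guards. Indeed, there are 3 choices for its position $k$, $d$ choices for $w$, $D^2$ choices for the other two copies, and $\Delta^2$ choices for the walk.

**Lemma 3** *A yes-instance yields $\mathrm{OPT}_r\le1$.*

*Proof* Let $\sigma$ satisfy all edges and put $\tau(t,u)=(\sigma(u),\sigma(t))$. Call a probe $(t,u,\omega,\omega')$ *active* if $\tau(t,u)\in\{\omega,\omega'\}$. Call a test machine *busy* if it has an active owner. We schedule the jobs as follows.

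- The selector of site $(t,u)$ goes to $h(t,u,\tau(t,u))$.
- An active probe puts one lot on each of its $r$ test machines. Every other probe goes to its home.
- The guards of a busy test machine go to their sinks. Every other guard goes to its test machine.

All probes of $h(t,u,\tau(t,u))$ are active, so this machine processes only the selector. Every other home machine of the site has exactly one active probe, namely the one with $\omega'=\tau(t,u)$. Its remaining $R^2-2$ probes give it load 1.

The two owners of a jointly owned test machine cannot both be active, because then $\sigma(w)$ would lie in both sets in (1). A busy test machine therefore processes one lot and nothing else. Any other test machine processes at most $G$ guards, each of size $1/G$.

Finally, a busy test machine $c$ of copy $t$ satisfies $\sigma(t)\in\mathrm{out}(c)$. If two of the three test machines of a sink were busy, then $\sigma(w)$ would lie in two of the sets in (3). Hence every sink receives at most one guard. □

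For the converse, call a test machine *crowded* in a schedule if it processes at least two lots of probes.

**Lemma 4** *Consider a no-instance and a schedule with $r$ lots per job and makespan less than $2+\delta$. For every copy $t$ there is a set $L_t\subseteq A$ with $1\le|L_t|\le4$ such that at least $\eta N$ crowded test machines $c$ of copy $t$ have $\mathrm{out}(c)=L_t$.*

*Proof* Fix $t$. For each $u\in U$, the selector of $(t,u)$ is set up on some home machine of its site. If all probes of that machine were also set up there, its load would be at least

$$
1+\frac{R^2-1}{R^2-2}=2+\frac1{R^2-2}>2+\delta .
$$

We can therefore choose a probe $z_u$ of site $(t,u)$ that has all its $r$ lots on test machines.

For a test machine $c$ of copy $t$, let $a(c)$ be the number of chosen probes that own $c$. Let $b(c)$ be the number of lots of chosen probes processed on $c$. Both numbers are at most 2, and $a(c)=0$ implies $b(c)=0$. Each chosen probe owns $r$ machines and has $r$ lots, so

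$$
|\{c:a(c)\ge1\}|+|\{c:a(c)=2\}|=\sum_c a(c)=\sum_c b(c)\le|\{c:a(c)\ge1\}|+|\{c:b(c)=2\}| .
$$

Thus copy $t$ has at least $|\{c:a(c)=2\}|$ crowded machines.

Apply Lemma 1 to the sets $\mathrm{in}(z_u)$. For at least half of the $|W|D^2=ndD$ triples $(w,u,u')$, the probes $z_u$ and $z_{u'}$ satisfy (1). Each such triple contributes its own $\mu\ge r/(2r_0)$ machines with $a(c)=2$. By (2), the number of crowded machines in copy $t$ is at least

$$
\frac{ndD}{2}\cdot\frac{r}{2r_0}=\frac{rn}{8R^4}\ge\frac{N}{8R^8}.
$$

The set $\mathrm{out}(c)$ takes at most $R^4$ values. Let $L_t$ be the most frequent value among these crowded machines. □

**Lemma 5** *A no-instance yields $\mathrm{OPT}_r\ge2+\delta$.*

*Proof* Suppose that some schedule has makespan less than $2+\delta$. Take the sets $L_t$ of Lemma 4, and let $S_t$ be the set of crowded test machines $c$ of copy $t$ with $\mathrm{out}(c)=L_t$.

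We apply Lemma 1 a second time, now to the sets $L_t$. For at least half of the $|W|D^3$ tuples $(w,t_1,t_2,t_3)$, the sets $\pi_{t_kw}(L_{t_k})$ are pairwise disjoint. For each such tuple, Lemma 2 provides at least $\eta^3N\Delta^2/2$ walks with $c_k\in S_{t_k}$ for all $k$, and every one of them satisfies (3). Hence there are at least

$$
\frac{\eta^3}{4}\,|W|D^3N\Delta^2 \tag{4}
$$

sinks whose three test machines are all crowded.

At most two guards can be set up on a sink. For each sink counted in (4), one of its guards is therefore set up on a crowded test machine. Different sinks have different guards, so (4) is a lower bound on the number of guards set up on crowded machines.

On the other hand, a crowded machine spends two units of time on probes, so fewer than $\delta G$ guards are set up on it. There are $nN$ test machines. The number of guards set up on crowded machines is thus less than

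$$
nN\cdot\delta G=3\delta\cdot nd\,D^2N\Delta^2=\frac{\eta^3}{4}\,|W|D^3N\Delta^2 ,
$$

a contradiction. □

**Theorem 1** *There are constants $\delta>0$ and $r_0$ such that, for every fixed $r\ge r_0$, it is NP-hard to distinguish instances of $R|\text{split}_r\text{,setup}|C_{\max}$ with $\mathrm{OPT}_r\le1$ from instances with $\mathrm{OPT}_r\ge2+\delta$. For every fixed $\varepsilon>0$, the same holds when $r$ is part of the input and satisfies $r\ge m^{1-\varepsilon}$. In both settings, no polynomial-time algorithm achieves a factor below $2+\delta$ unless $\mathcal P=\mathcal{NP}$.*

*Proof* The construction takes time polynomial in $n$ and $r$, so the first claim follows from Lemmas 3 and 5.

There are $n^2R^2$ home machines, $nN$ test machines and at most $ndD^2N\Delta^2$ sinks. By (2), we have $m\le Cn^2r$ for some integer constant $C\ge r_0$ independent of $r$. For the second claim, let $k=\lceil1/\varepsilon\rceil$ and choose $r=(Cn^2)^k$. This is polynomial in $n$. Moreover $m\le r^{1+1/k}$, which gives $r\ge m^{1-\varepsilon}$. □

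**Corollary 1** *Makespan minimization on unrelated machines with setup classes and class-uniform processing times has no $(2+\delta/2)$-approximation algorithm unless $\mathcal P=\mathcal{NP}$. This holds even if every class contains exactly $r_0$ jobs.*

*Proof* Replace each job $j$ by a class with setup times $s_{ij}$ that contains $r_0$ jobs with processing times $p_{ij}/r_0$. Schedules and loads in the two models correspond exactly. If processing times are required to be positive, add $\varepsilon/(r_0|J|)$ to each of them. This increases every load by at most $\varepsilon$, and $(2+\delta)/(1+\varepsilon)>2+\delta/2$ for small $\varepsilon$. □

*Remark 1* If $r\ge m/\varepsilon$, then $\mathrm{OPT}\le\mathrm{OPT}_r\le(1+\varepsilon)\mathrm{OPT}$, by the discretization argument of [6, Sect. 6.2]. Indeed, round each $(1+\varepsilon)x_{ij}$ down to a multiple of $1/r$. The fractions of a job still sum to at least $1+\varepsilon-m/r\ge1$, and surplus lots can be deleted.

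Our reduction does not reach this range. It relies on a single lot taking a full unit of time on a test machine. Under continuous splitting, a probe that loses one test machine can run slightly longer on all the others, and no machine needs to be emptied.

## 3 Job configuration LP relaxations

We recall the relaxation of [6]. A *configuration* $f$ of job $j$ is a vector $x^f\in[0,1]^M$ with $\sum_ix_i^f=1$. On machine $i$ it takes time $t_i^f=s_{ij}+p_{ij}x^f_i$ if $x_i^f>0$, and $t_i^f=0$ otherwise. Given a target $C^*$, let $\mathcal F_j$ be the set of configurations of $j$ with $t_i^f\le C^*$ for all $i$. The LP asks for finitely supported weights $\lambda\ge0$ such that

$$
\begin{aligned}
\text{[CLP]:}\qquad \sum_{f\in\mathcal F_j}\lambda_f&=1&&\text{for all } j\in J,\\
\sum_{j\in J}\sum_{f\in\mathcal F_j}\lambda_ft_i^f&\le C^*&&\text{for all } i\in M .
\end{aligned}
$$

Correa et al. show that one may restrict the LP to what they call maximal configurations. All configurations used below are maximal in their sense.

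The integrality gap is the supremum of $\mathrm{OPT}/C^*$ over all instances and all targets for which [CLP] is feasible. For jobs that split into $r$ lots, the relaxation [CLP$_r$] keeps only the configurations whose entries are multiples of $1/r$, and its gap is measured against $\mathrm{OPT}_r$.

Both of our constructions borrow one device from the gap instances of [6]. A single *top job* of size 1 is spread thinly over many machines by the LP, but must be set up in full on one of them in any schedule.

### 3.1 A gap above 2 for continuous splitting

In the instance below, the top job pushes a job $c$ onto four machines. Job $c$ then fits only if two other jobs, $a$ and $b$, use little weighted time on these machines. The LP saves weighted time by splitting $b$ with a small probability. In a schedule this saving is impossible: one option for $a$ leaves too little room to split $b$, and the other forces $b$ to split wastefully.

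**Theorem 2** *There is an instance of $R|\text{split,setup}|C_{\max}$ for which* [CLP] *is feasible with $C^*=1$ and $\mathrm{OPT}\ge2.0005$.*

*Proof* The instance consists of $10^4$ identical groups and one top job. A group has machines $0,\dots,4$ and jobs $a,b,c$. Machines $1,\dots,4$ have weights

$$
(w_1,w_2,w_3,w_4)=(0.25,\ 1,\ 0.75,\ 1.36),
$$

which sum to $3.36$. The first three rows of the table give the pairs $(s_{ij},p_{ij})$.

| | machine 0 | machine 1 | machine 2 | machine 3 | machine 4 |
|---|---|---|---|---|---|
| $a$ | – | $(0,4)$ | $(1,0)$ | $(0,4/3)$ | – |
| $b$ | – | $(0,3)$ | $(0,3/2)$ | – | $(1,0)$ |
| $c$ | $(1,0)$ | $(0,3.36/w_1)$ | $(0,3.36/w_2)$ | $(0,3.36/w_3)$ | $(0,3.36/w_4)$ |
| $\ell_i$ | $0.9995$ | $0.1656$ | $0.9156$ | $0.1256$ | $0.9606$ |

In addition, each machine $i$ has a *fixed job* that is allowed only there, with setup time $1-\ell_i$ and processing time 0. The top job has setup time 1 and processing time 0 on machine 0 of every group.

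We first give a solution of [CLP]. Each of $a,b,c$ has an *unsplit* configuration, which uses only the machine with entry $(1,0)$. Each also has a *split* configuration, which takes exactly one unit of time on each of its other allowed machines. The latter completes the job because

$$
\tfrac14+\tfrac34=\tfrac13+\tfrac23=\sum_{i=1}^4\frac{w_i}{3.36}=1 .
$$

Give the split configurations of $a,b,c$ the weights $0.125$, $0.04$ and $0.0006$, respectively, and give the remaining weight to the unsplit ones. Assign the top job with weight $10^{-4}$ to each of its machines. Without the fixed jobs, the loads of machines $0,\dots,4$ are

$$
0.9994+0.0001,\quad 0.125+0.04+0.0006,\quad 0.875+0.04+0.0006,\quad 0.125+0.0006,\quad 0.96+0.0006 .
$$

These are the numbers $\ell_i$. With the fixed jobs every load equals 1, so [CLP] is feasible.

Now suppose that some schedule has makespan less than $2.0005$, and consider a group in which the top job is set up. Job $c$ cannot use machine 0, since this would give it load $2.0005$. Let $a_i,b_i,c_i$ be the times, including setups, that the three jobs spend on machine $i$. Because of the fixed jobs, $a_i+b_i+c_i<1.0005+\ell_i$. For $i=1,\dots,4$ these bounds are

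$$
1.1661,\qquad1.9161,\qquad1.1261,\qquad1.9611. \tag{5}
$$

Weighting and summing them gives

$$
\sum_{i=1}^4w_i(a_i+b_i+c_i)<5.719296 . \tag{6}
$$

We bound the contribution of each job from below. Job $c$ is completed on machines $1,\dots,4$, so $\sum_iw_ic_i=3.36$. Job $a$ either uses machine 2, in which case $a_2=1$, or satisfies $\frac14a_1+\frac34a_3=1$. In both cases $\sum_iw_ia_i\ge1$.

We claim that $\sum_iw_ib_i\ge1.36$. This is clear if $b$ uses machine 4. Otherwise $b_1+2b_2=3$. In that case $a$ cannot use machine 2, because (5) would then give

$$
b_1+2b_2<1.1661+2\cdot0.9161=2.9983 .
$$

Hence $a_1=4-3a_3>0.6217$ by (5), and so $b_1<1.1661-0.6217=0.5444$. It follows that

$$
\sum_iw_ib_i=\frac{b_1}4+\frac{3-b_1}2=\frac32-\frac{b_1}4>1.36 ,
$$

which proves the claim.

The three contributions add up to at least $3.36+1+1.36=5.72$, contradicting (6). □

### 3.2 A gap approaching 5/2 for splitting into lots

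With indivisible lots the discrepancy between the LP and a schedule can be increased level by level, in the spirit of the recursive gap instances of [5,14]. Fix $r\ge2$ and a rational number $\beta$ with $0<\beta<\frac12-\frac1{r+1}$. Put $\theta=2r/(r+1)$, so that $\theta-\beta>1+\beta$. Define

$$
\alpha_0=1,\qquad\alpha_{k+1}=\frac{\theta\,\alpha_k}{\alpha_k+\beta}.
$$

The reciprocals obey the contracting affine recursion $1/\alpha_{k+1}=1/\theta+(\beta/\theta)/\alpha_k$. Therefore $\alpha_k$ increases to $\theta-\beta$.

**Definition 1** A *$k$-block of weight $\ell$* at a machine $i$ is a collection of new jobs and new machines with the following properties.

1. The new jobs are allowed only on $i$ and on the new machines, and no other job is allowed on the new machines.
2. The new jobs can be assigned in [CLP$_r$], with $C^*=1$, so that they put load $\ell$ on $i$ and load at most 1 on each new machine.
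3. In every schedule with $r$ lots per job and makespan less than $2+\beta$, the new jobs put load at least $\alpha_k\ell$ on $i$.

**Lemma 6** *For every $k\ge0$ and every rational $\ell\in(0,1]$ there is a $k$-block of weight $\ell$.*

*Proof* For $k=0$, take one job that is allowed only on $i$, with setup time $\ell$ and processing time 0.

For the step from $k$ to $k+1$, put $\gamma=\frac12(1-\beta/\alpha_k)$, which lies in $(0,\frac12)$. Create $r+1$ jobs. On $i$, each has processing time 0 and setup time

$$
s=\frac{\ell}{(r+1)(1-\gamma)}\le1 .
$$

For every pair of these jobs create a *pair machine*, on which both have setup time 0 and processing time $r$. Attach to each pair machine a $k$-block of weight $1-2\gamma=\beta/\alpha_k$.

In the LP, each of the $r+1$ jobs goes to $i$ with weight $1-\gamma$. With weight $\gamma$ it puts one lot on each of its $r$ pair machines. This gives load $\ell$ on $i$ and load $2\gamma+(1-2\gamma)=1$ on every pair machine.

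In a schedule of makespan less than $2+\beta$, every pair machine receives load at least $\beta$ from its block. It therefore has room for at most one lot of the $r+1$ jobs. A job that avoids $i$ must then use all its pair machines, and no two jobs can both do so. At least $r$ jobs are thus set up on $i$, which gives load at least

$$
rs=\frac{r}{r+1}\cdot\frac{2\alpha_k}{\alpha_k+\beta}\,\ell=\alpha_{k+1}\ell . \qquad\square
$$

**Theorem 3** *For every $r\ge2$, the integrality gap of* [CLP$_r$] *is at least $\frac52-\frac1{r+1}$.*

*Proof* Since $\alpha_k\to\theta-\beta>1+\beta$, there are integers $k$ and $K\ge2$ with $\alpha_k(1-1/K)\ge1+\beta$. Take $K$ machines and attach a $k$-block of weight $1-1/K$ to each. Add a top job with setup time 1 and processing time 0 on each of these $K$ machines.

Spreading the top job evenly shows that [CLP$_r$] is feasible with $C^*=1$. In a schedule of makespan less than $2+\beta$, a machine on which the top job is set up would have load at least $1+\alpha_k(1-1/K)\ge2+\beta$, which is impossible. Hence $\mathrm{OPT}_r\ge2+\beta$. Letting $\beta$ tend to $\frac12-\frac1{r+1}$ completes the proof. □

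The main remaining question is whether continuous splitting admits a $(2+\varepsilon)$-approximation for every $\varepsilon>0$. By Theorem 2, such an algorithm would need a lower bound stronger than the job configuration LP. By Theorem 1, it could not extend to indivisible lots unless $\mathcal P=\mathcal{NP}$.
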